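# Row Rotations Preserve the Sample Spectrum in Total Variation, for Smooth Independent Elements and Every Well-Conditioned Covariance

Claude

*Autonomous unpublished manuscript*

Let $Z=\Gamma Y$, where $Y$ has $m$ columns of independent real elements, identically distributed within rows. The elements have unit variances and smooth positive densities $f$, with bounds on all moments of the elements and of the ratios $f^{(k)}/f$. This paper proves that turning each centered row of $Y$ by its own uniformly random rotation changes the joint law of all the sample covariance eigenvalues of $Z$ by $O(m^{-1/4+\varepsilon})$ in total variation. The bound holds uniformly when $Y$ has at most $m^{1+\delta}$ rows and $\Gamma$ has condition number at most $m^{\delta}$, for some $\delta=\delta(\varepsilon)>0$. Its exponent is optimal over that range. No higher moments are matched, and the population spectrum may have any shape and any number of spikes. It follows that the law of the whole spectrum depends asymptotically on the densities only through their kurtoses, and is the Wishart law when these vanish. The first section treats independent exchangeable rows observed with a little normal noise. The second treats independent elements without noise.

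*Key words and phrases.* Random matrix spectra, total variation, principal components, Kac walk, kurtosis.

## 0. Introduction and notation

Wachter (1978) determined the limiting empirical measure of the singular values of a sample matrix with independent elements $\sigma_iY_{ij}$. His Theorem 2.4 makes the approximation uniform over the row variances, so that they may be random. The purpose was probability plotting for principal components, and the limit says where the plotted points should lie whatever the distribution of the elements.

To judge a plot one must also know which gaps, clusters and runs to expect. That is a question about the joint law of all the eigenvalues, which is known for normal data (James (1964)). We answer it for smooth non-normal data, in total variation and uniformly over well-conditioned covariances.

Our model is $Z=\Gamma Y$. Diagonal $\Gamma$ gives Wachter's row variances, and rectangular $\Gamma$ allows factor models. The sample covariance matrix of $Z$ is $\Gamma DRD\Gamma^*$, where the diagonal matrix $D$ holds the sample standard deviations of the rows of $Y$ and $R$ is their sample correlation matrix. Theorem 2.1 says that, for every question about the eigenvalues, $R$ may be replaced by the correlation matrix of an independent sample of independent normal variables. Thus non-normality acts on the spectrum only through random row variances.

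Earlier universality theorems concern particular statistics. Tao and Vu (2012) and Pillai and Yin (2014) treat local statistics for equal variances. Lee and Schnelli (2016) and Knowles and Yin (2017) treat regular spectral edges for general covariances. The local laws behind such results, including the recent one of Ma and Misiakiewicz (2026), assume regularity of the limiting density. Bourgade (2022) reaches the extreme gaps of Wigner matrices with smooth elements.

For linear statistics, Bai and Silverstein (2004) and Najim and Yao (2016) prove central limit theorems, the latter with kurtosis corrections. Gao, Han, Pan and Yang (2017) treat correlation matrices. Bubeck and Ganguly (2018) obtain total variation bounds for log-concave elements when $m$ exceeds roughly the cube of the dimension. We know of no published total variation theorem for the whole spectrum of non-normal data when dimension and sample size are comparable.

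Our proof uses no local law. We carry each row to its rotated version by a version of the collision walk of Kac (1956). Rotation invariance cancels exactly the effect of a collision in a single row, so only pairs of rows contribute. Sign changes of the singular vectors then show that these contributions are small.

Several tools are borrowed. The coupling in Lemma 1.4 follows Oliveira (2009) and Rousset (2014). Proposition 1.5 adapts an argument of Erdős, Schlein and Yau (2009), and Proposition 1.6 is in the spirit of Rudelson and Vershynin (2015). Lemma 2.2 is the reverse heat flow of Erdős, Péché, Ramírez, Schlein and Yau (2010).

Some smoothness is necessary, since discrete elements give a discrete spectrum. We do not treat variances depending on both indices, or the law of the spectrum conditional on $D$.

Throughout, $Y$ is $N$ by $m$ with rows $y_i$, and $\Gamma$ is $p$ by $N$ of rank $p$ with columns $\gamma_i$. The ratio of its largest to its $p$th singular value is $\operatorname{cond}\Gamma$. Let $H$ be the space of vectors in $\mathbb R^m$ with sum zero, $n=m-1$ its dimension, and $P$ the projection onto it. We write $\lambda(Z)$ for the ordered eigenvalues of $ZPZ^*/n$. The *rotated matrix* $Y^\circ$ has rows $|Py_i|\theta_i$, where the $\theta_i$ are uniform on the unit sphere of $H$ and independent of each other and of $Y$. For independent normal elements, identically distributed within rows, $Y^\circ$ has the law of $YP$.

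Total variation distance between laws is $d_{TV}$. Single bars denote Euclidean or Hilbert–Schmidt norms, $\|\cdot\|$ the operator norm, and $\|\cdot\|_q$ the $L^q$ norm. Constants $C$ may depend on $\varepsilon$, on orders of moments and derivatives, and on the bounds $A_q$ in the hypotheses.

An event has *overwhelming probability* if its complement has probability $O(m^{-q})$ for every $q$. With $t$ the noise variance introduced below, $\xi\prec\eta$ means that, for an absolute constant $c$ and every $\varepsilon>0$, we have $|\xi|\le Cm^\varepsilon t^{-c}\eta$ with overwhelming probability. Such bounds are uniform in all indices. We take expectations only of variables with polynomially bounded moments, so the bounds pass to expectations. We assume $m$ large and put $K=\lceil\log^2m\rceil$.

## 1. Rotation of exchangeable rows

In this section the elements of a row may be discrete and dependent.

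**THEOREM 1.1.** *Let the rows of $Y$ be independent and let each have an exchangeable law. Suppose that, for some constants $c_i$ and every $q$,*

$$E|Y_{ij}-c_i|^q\le A_q,\qquad \mathbb P\{|Py_i|^2<m/2\}\le A_qm^{-q}. \tag{1.1}$$

*Form $W$ by adding independent normal errors of mean zero and variance $t\in(0,1]$ to the elements of $Y$. There is an absolute constant $c$ such that, if $N\le m/t$ and $\operatorname{cond}\Gamma\le1/t$, then for every $\varepsilon>0$*

$$d_{TV}\big(\lambda(\Gamma W),\lambda(\Gamma W^\circ)\big)\le Ct^{-c}m^{-1/4+\varepsilon}.$$

For example, the rows may be independent random permutations of fixed standardized vectors with bounded empirical moments. After a jitter whose variance is a small negative power of $m$, the permutation reference spectrum of Buja and Eyuboglu (1992) therefore agrees asymptotically, in total variation, with the normal one of Horn (1965).

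**PROOF.** We use Lemmas 1.2–1.4 and Propositions 1.5 and 1.6, which are proved afterwards. We may suppose $t\ge1/m$, $\varepsilon<1$ and $\|\Gamma\|=1$.

First,

$$E|\langle y_i,b\rangle|^q\le C_q\quad\text{for every unit vector } b\in H. \tag{1.2}$$

To see this, sum $(b_j-b_k)(Y_{ij}-Y_{ik})$ over $\lfloor m/2\rfloor$ disjoint pairs $\{j,k\}$. Exchangeability gives the terms independent symmetric signs, so the inequalities of Khintchine and Minkowski bound every moment of the sum. The average of the sum over all choices of pairs is $\langle y_i,b\rangle$ times $2\lfloor m/2\rfloor/(m-1)\ge1$, and (1.2) follows.

We now replace $Y$ by $YP$. Call a matrix *admissible* if its rows lie in $H$, are independent and exchangeable, and satisfy (1.2).

*Smoothing.* Let $\mathcal M$ be the space of linear maps $H\to\mathbb R^p$, and let $G,G_1,G_2$ be independent standard normal elements of it. Put $\tau=t^3/2$ and choose $\Gamma_1$ with $\Gamma_1\Gamma_1^*=t\Gamma\Gamma^*-2\tau I$. Given a measurable function $F:\mathcal M\to[0,1]$ of the singular values, define

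$$\Phi(X)=EF(X+\tau^{1/2}G),\qquad X(Y)=\Gamma Y+\Gamma_1G_1+\tau^{1/2}G_2,\qquad w(Y)=E_{G_1,G_2}\Phi(X(Y)).$$

Then $EF(\Gamma WP)=Ew(Y)$. Normal noise is unchanged in law by row rotations, so also $EF(\Gamma W^\circ)=Ew(Y^\circ)$. We must bound the difference uniformly in $F$. Note that $w$ is invariant when one orthogonal map of $H$ is applied to all the rows.

*One collision.* Let $\Pi$ be the plane of vectors in $H$ supported on the first three coordinates, and let $a_i$ be the projection of $y_i$ on $\Pi$. Let $Q_i$ average a function of $Y$ over rotations of $a_i$ in $\Pi$. We claim that every admissible $Y$ satisfies

$$\sum_iE(Q_iw-w)(Y)\prec m^{-5/4}. \tag{1.3}$$

Condition on all the $y_i-a_i$ and $|a_i|$. Let $\mu_i$ be the conditional law of $a_i$ on its circle, and $\nu_i$ the uniform law on that circle. A cyclic permutation of the first three coordinates turns $\Pi$ through $120$ degrees and preserves $\mu_i$. Hence $\mu_i$ and $\nu_i$ have the same first and second moments. Put

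$$\pi_i=\nu_i+\theta(\mu_i-\nu_i),\qquad \varphi(\theta)=E\int w\,\prod_id\pi_i=Ew(Y^\theta),\qquad 0\le\theta\le1 .$$

Here $Y^\theta$ arises from $Y$ by turning each $a_i$, independently with probability $1-\theta$, through a uniform angle.

The left side of (1.3) is $-\varphi'(1)$. Moreover $\varphi'(0)=0$: once all the $a_j$ with $j\ne i$ are integrated against $\nu_j$, the invariance of $w$ makes the result constant on the circle of $a_i$. It therefore suffices to bound

$$\varphi''(\theta)=\sum_{i\ne j}E\int w\;d(\mu_i-\nu_i)\,d(\mu_j-\nu_j)\prod_{k\ne i,j}d\pi_k .$$

Apply Lemma 1.3 with $\ell=13$, first in $a_i$ and then in $a_j$. It supplies differential operators $L_i$ in $a_i$ whose terms have orders $3$ to $12$. Their coefficients are fixed by the conditioning and are $\prec1$, since $\max_i|a_i|\prec1$. We obtain

$$\varphi''(\theta)=E\Big[\Big(\sum_iL_i\Big)^2w-\sum_iL_i^2w\Big](Y^\theta)+\text{remainder}. \tag{1.4}$$

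For a pair $i,j$ the remainder is bounded, up to factors $\prec1$, by derivatives of $w$ of orders $13$ to $25$, maximized as $a_i$ and $a_j$ range over their discs. A measurable maximizer does not depend on $G_1$ or $G_2$. Proposition 1.6 thus gives $\beta\prec1/m$ there, in the notation of Lemma 1.2. By that lemma a derivative of order $r$ is $\prec m^{-r/4}$. The whole remainder is $\prec N^2m^{-13/4}\prec m^{-5/4}$.

A homogeneous polynomial of degree $s$ on a plane is a linear combination of the $s$th powers of $s+1$ fixed linear forms. When transferred from $w$ to $\Phi$, the operator $\sum L_i$ is therefore a sum of boundedly many derivatives $\partial_T$, with

$$T=\sum_i\alpha_i(\gamma_ib^*)^{\otimes s},\qquad b\in\Pi,\ |b|=1, \tag{1.5}$$

where $s\ge3$ and $\max|\alpha_i|\prec1$. The same holds for $\sum L_i^2$ with $s\ge6$.

At $X(Y^\theta)$, Propositions 1.5 and 1.6 give $\Lambda\prec m^{1/2}$ and $\beta\prec m^{-1}$. Lemma 1.2(c) then gives $\|g_T\|_2\prec m^{-5/4}$ for $s\ge3$, and $\|g_T\|_2\prec m^{-5/2}$ for $s\ge6$. By Lemma 1.2(a) and the Cauchy–Schwarz inequality, both main terms of (1.4) are $\prec m^{-5/4}$. This proves (1.3).

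*The walk.* Let the rows move independently as follows. At rate one, a row chooses three coordinates at random and turns its component in the corresponding plane through a uniform angle.

The matrix $Y(s)$ at time $s$ is admissible with the same constants. Indeed, the dynamics commute with permutations, and each row is the image of the initial row under an independent orthogonal map of $H$. By exchangeability all triples of coordinates contribute equally to the generator, so $\frac d{ds}Ew(Y(s))$ is the left side of (1.3) for $Y(s)$. Hence

$$Ew(Y(m^{1+\varepsilon}))-Ew(Y)\prec m^{-1/4+\varepsilon}.$$

Finally, $w$ is bounded by one and is $\tau^{-1/2}$-Lipschitz. By Lemma 1.4, replacing $Y(m^{1+\varepsilon})$ by $Y^\circ$ costs $O(1/m)$. □

The next lemma is where we use that $F$ depends only on singular values. For $X\in\mathcal M$, choose orthonormal bases $u_k$ of $\mathbb R^p$ and $v_k$ of $H$ with $X=\sum_{k\le\min(p,n)}s_ku_kv_k^*$ and $s_k$ decreasing. Bases of null spaces are chosen uniformly at random. With $P_\Pi$ the projection on $\Pi$, put

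$$\beta=\max_k|P_\Pi v_k|^2,\qquad \Lambda=\sum_{i,k}\langle\gamma_i,u_k\rangle^4 .$$

For independent fair signs $\omega_k$, let $U_\omega=\sum\omega_ku_ku_k^*$ and $V_\omega=\sum\omega_kv_kv_k^*$. Let $O_\omega$ be the orthogonal map $B\mapsto U_\omega BV_\omega$ of $\mathcal M$. For $T\in\mathcal M^{\otimes r}$ write

$$\partial_T\Phi=\langle\nabla^r\Phi,T\rangle,\qquad g_T(\omega)=\langle T,O_\omega^{\otimes r}T\rangle .$$

Thus $g_{T\otimes T'}=g_Tg_{T'}$. Moment norms in the lemma refer to $\omega$.

**LEMMA 1.2.** (a) $|\partial_T\Phi(X)|^2\le r!\,\tau^{-r}E_\omega g_T$.

(b) *If $T$ is a product of $r$ factors $\gamma_ib^*$, with any indices $i$ and unit vectors $b\in\Pi$, then $E_\omega g_T\le C\beta^{r/2}$.*

(c) *If $T$ has the form (1.5) with $|\alpha_i|\le1$, then $\|g_T\|_2\le C\beta^{3/2}\Lambda^{1/2}$ for $s=3$, and $\|g_T\|_2\le C\beta^{s/2}\Lambda$ for $s\ge4$.*

**PROOF.** Gaussian integration by parts writes $\tau^{r/2}\nabla^r\Phi(X)$ as the expectation of $F(X+\tau^{1/2}G)$ times the $r$th Hermite tensor of $G$. Bessel's inequality gives $|\nabla^r\Phi|^2\le r!\,\tau^{-r}$.

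Now $O_\omega X=X$ and $\Phi\circ O_\omega=\Phi$. So $\nabla^r\Phi(X)$ is fixed by the group average $E_\omega O_\omega^{\otimes r}$, which is an orthogonal projection. The projection of $T$ has squared length $E_\omega g_T$, and (a) follows.

Put $z_{ij}=\langle\gamma_i,U_\omega\gamma_j\rangle$, so that $|z_{ij}|\le1$. Khintchine's inequality gives

$$\|\langle b,V_\omega b\rangle\|_q\le C\Big(\sum_k\langle b,v_k\rangle^4\Big)^{1/2}\le C\beta^{1/2}.$$

With Hölder's inequality this proves (b).

In (c) we have $g_T=\langle b,V_\omega b\rangle^sf_s$, where $f_s=\sum_{i,j}\alpha_i\alpha_jz_{ij}^s$. It remains to bound $\|f_s\|_4$. The matrix $a$ with elements $a_{ik}=\langle\gamma_i,u_k\rangle$ is a contraction. The matrix with elements $\rho_{ij}=\sum_ka_{ik}^2a_{jk}^2$ is nonnegative definite, has row sums at most one, and has trace $\Lambda$. By Khintchine's inequality again,

$$\Big\|\sum_{i,j}z_{ij}^4\Big\|_q\le C\sum_{i,j}\rho_{ij}^2\le C\Lambda . \tag{1.6}$$

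This settles $s\ge4$.

For $s=3$, put $B_{jkl}=\sum_i\alpha_ia_{ij}a_{ik}a_{il}$, so that $f_3=\sum_{j,k,l}\omega_j\omega_k\omega_lB_{jkl}^2$. Separating its cubic and linear parts gives

$$E_\omega f_3^2\le6\sum_{j,k,l}B_{jkl}^4+9\sum_j\Big(\sum_lB_{jll}^2\Big)^2 .$$

For fixed $j$, the matrix $B_j=(B_{jkl})$ equals $a^*\operatorname{diag}_i(\alpha_ia_{ij})\,a$. Hence

$$\sum_{k,l}B_{jkl}^4\le\operatorname{tr}B_j^4\le\sum_ia_{ij}^4,\qquad \sum_lB_{jll}^2\le|B_j|^2\le1 .$$

Also $\sum_jB_{jll}^2\le\sum_ia_{il}^4$, because $a$ is a contraction. Thus $E_\omega f_3^2\le15\Lambda$. Hypercontractivity for cubic polynomials in signs gives $\|f_3\|_4\le C\Lambda^{1/2}$. □

**LEMMA 1.3.** *Let $\mu,\nu,\pi$ be probability measures on a convex subset $\Omega\ni0$ of the line or plane, with $\ell$th absolute moments at most $\rho^\ell$, where $\rho\ge1$. There is a differential operator $L$ of order less than $\ell$, with constant coefficients bounded by $C\rho^\ell$, such that*

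$$\Big|\int h\,d(\mu-\nu)-\int Lh\,d\pi\Big|\le C\rho^\ell\sup_\Omega|\nabla^\ell h| .$$

*Its coefficients of order $s$ are linear combinations, with weights bounded by $C\rho^\ell$, of the moments of $\mu-\nu$ of order at most $s$.*

**PROOF.** Write $M_\mu$ for the formal moment generating series of $\mu$. Take for the symbol of $L$ the terms of $(M_\mu-M_\nu)/M_\pi$ of degree below $\ell$. The two integrals then agree on polynomials of degree below $\ell$. By homogeneity, the coefficients of order $s$ are at most $C\rho^s$. Subtracting from $h$ its Taylor polynomial at zero gives the bound. □

**LEMMA 1.4.** *A row of $Y(m^{1+\varepsilon})$ can be coupled with the corresponding row of $Y^\circ$ so that their distance is at most $m^{-10}$ with overwhelming probability.*

**PROOF.** Start two walks at $y$ and $y'=r\theta$, where $r=|y|$ and $\theta$ is an independent uniform unit vector. The second walk is stationary. Give them the same jump times and triples. At a jump, replace their planar components $a,a'$ by $|a|e,|a'|e$, using one uniform unit vector $e$ of the plane. Then $\Delta=|y-y'|^2$ decreases by

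$$2(|a||a'|-\langle a,a'\rangle)\ge\frac{|a\wedge a'|^2}{|a||a'|},$$

the right side being zero if either vector vanishes.

Now $3|a\wedge a'|^2$ is the square of the corresponding $3$ by $3$ minor of the matrix with columns $(1,\dots,1)$, $y$, $y'$. By the Cauchy–Binet formula these squares sum to $m|y\wedge y'|^2=m\Delta(4r^2-\Delta)/4$. When $\Delta\le3r^2$, the average of $|a\wedge a'|^2$ over triples is therefore at least $\Delta r^2/(2m^2)$.

Let $s_*$ be the first time at which $r^2<m/2$, or $\Delta>3r^2$, or a coordinate of either walk exceeds $m^{\varepsilon/4}$ in modulus. Then $s_*>m^{1+\varepsilon}$ with overwhelming probability. The first two events can first occur only at time zero, where (1.1) and concentration on the sphere apply. For the third, use (1.2) after each of the first $m^3$ jumps.

Before $s_*$, the drift of $\Delta$ is at most $-\Delta/(12m^{1+\varepsilon/2})$. Hence

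$$E[\Delta(m^{1+\varepsilon});\ s_*>m^{1+\varepsilon}]\le4Er^2\,e^{-m^{\varepsilon/2}/12},$$

and Markov's inequality finishes the proof. □

It remains to bound $\Lambda$ and $\beta$. Left singular vectors may be localized, as they are at spikes, but the next proposition shows that few of them can be.

**PROPOSITION 1.5.** *If $\hat Y$ is independent of $G_1,G_2$ and $\|\hat Y\|\prec m^{1/2}$, then $\Lambda\prec m^{1/2}$ at $X=X(\hat Y)$. The norm condition holds whenever $\hat Y$ has independent rows in $H$ satisfying (1.2).*

**PROOF.** Such rows have squared lengths $\prec m$ and second moment matrices bounded by $CI$. The last assertion follows from the matrix Chernoff inequality (Tropp (2012)) after truncation. In every case $s_1=\|X\|\prec m^{1/2}$.

Fix $\gamma_i\ne0$ and put $e=\gamma_i/|\gamma_i|$, $x=X^*e$ and $X'=(I-ee^*)X$. Then $X^*X=X'^*X'+xx^*$. Let $v'_l$ be orthonormal eigenvectors of $X'^*X'$, with decreasing eigenvalues $s_l'^2$. Taking $s_l=0$ for $l>p$, we have the interlacing $s_l\ge s'_l\ge s_{l+1}$ and the identity

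$$(s_k^2-s_l'^2)\langle v'_l,v_k\rangle=s_k\langle e,u_k\rangle\langle v'_l,x\rangle .$$

For $k\le\min(p,n-K)$, square this and sum over $k\le l<k+K$. The result is

$$\langle e,u_k\rangle^2\sum_l\langle v'_l,x\rangle^2\le4(s_k-s_{k+K})^2 .$$

The summand $\tau^{1/2}G_2^*e$ of $x$ is independent of $X'$ and of the rest of $x$. So the sum on the left stochastically dominates $\tau\chi^2_K$, and exceeds $\tau$ with overwhelming probability. It follows that

$$\sum_i\langle\gamma_i,u_k\rangle^4\le\max_i|\langle\gamma_i,u_k\rangle|\prec s_k-s_{k+K}.$$

These bounds sum to at most $Ks_1$. The other indices $k\le\min(p,n)$ contribute at most $K$.

If $p>n$, let $Q$ project onto the left null space, of dimension $d=p-n$. Its random basis satisfies $\langle\gamma_i,u_k\rangle^2\prec|Q\gamma_i|^2/d$. It therefore contributes $\prec\sum_i|Q\gamma_i|^4/d\le1$. □

**PROPOSITION 1.6.** *Let $Y$ be admissible. Let $\hat Y$ differ from $Y^\theta$ in at most two prescribed rows, by random vectors in $\Pi$ of length $\prec1$. Suppose these matrices are jointly independent of $G_1,G_2$. Then $\beta\prec1/m$ at $X=X(\hat Y)$.*

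**PROOF.** Fix a set $J$ of $5K$ coordinates other than the first three. Let $H_1$ and $H_2$ consist of the vectors of $H$ supported on $J$ and on $J\cup\{1,2,3\}$ respectively. The space $H_0=H_2\ominus H_1$ has dimension three and contains $\Pi$. Write $P_j$ for the projection on $H_j$ and $X_j$ for the restriction of $X$ to it. We prove that, simultaneously for all $k$,

$$|P_0v_k|\prec|P_1v_k| . \tag{1.7}$$

This suffices. There are at least $m/(6K)$ disjoint choices of $J$, their spaces $H_1$ are orthogonal, and so for each $k$ one of them has $|P_1v_k|^2\le6K/m$.

*An upper estimate.* Condition on the elements of $Y$ outside $J\cup\{1,2,3\}$, on the unordered elements of each row inside that set, and on $G_1,G_2$ restricted to $H_2^\perp$. This fixes $M=XX^*-X_2X_2^*$.

By exchangeability, the projections of the rows on $H_2$ are conditionally independent and centered, with covariances proportional to the identity and lengths $\prec1$. The independent rotations producing $Y^\theta$ preserve these properties. For the unaltered matrix, $Xb$ thus has one conditional covariance $\Sigma$ for all unit $b\in H_2$, and $\|\Sigma\|\prec1$.

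For any symmetric $B$ determined by $M$, the Hanson–Wright inequality (Rudelson and Vershynin (2013)) and polarization give

$$\|X_2^*BX_2-\operatorname{tr}(B\Sigma)I\|\prec|B|,\qquad\|BX_2\|\prec|B| . \tag{1.8}$$

The second bound is the first applied to $B^2$. The two altered rows add only multiples, by factors $\prec1$, of numbers $\langle\gamma_i,B\gamma_j\rangle$ and of linear forms $\langle B\gamma_i,Xb\rangle$ in the unaltered matrix. These too are $\prec|B|$.

*A lower estimate.* Let $G$ be a standard normal matrix with $k\le3K$ columns. Let $B,B'$ be fixed, with $|B|^2\ge(k+K)\|B\|^2$. Then, with overwhelming probability,

$$|B(B'+G)\xi|\ge|B|\,|\xi|/(4k^{1/2})\quad\text{for all }\xi . \tag{1.9}$$

Indeed, let $Q$ project onto the orthogonal complement of all but one of the columns of $B(B'+G)$. Then

$$|QB|^2\ge|B|^2-k\|B\|^2\ge\max(K\|B\|^2,|B|^2/4).$$

By the inequality of Anderson (1955) and Gaussian concentration, the remaining column has distance at least $|QB|/2$ from the span of the others, except with probability exponentially small in $K$. Apply this to the largest coordinate of $\xi$. Below, the normal matrix in (1.9) is always a block of $G_2$, and $\prec$ absorbs the factor $\tau^{1/2}$.

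*Positive singular values.* Let $(s,u,v)$ be a singular triple with $s>0$. Since $X$ has a density, almost surely $s^2$ is not an eigenvalue of $M$. Put $R=(M-s^2)^{-1}$ and $\xi=X_2^*u=sP_2v$, with components $\xi_0\in H_0$ and $\xi_1\in H_1$. The eigenvalue equation reads $u=-RX_2\xi$.

Let $Q$ project onto the eigenvectors belonging to the $2K$ eigenvalues of $R$ of largest modulus, and let $r$ be the least of these moduli. If $p<2K$, take $Q=I$ and $r=0$. Put

$$R_1=R(I-Q),\quad \bar R=R_1+rQ,\quad h=|\bar R|,\quad \alpha=1+\operatorname{tr}(R_1\Sigma),$$

$$x=u+R_1X_1\xi_1=Qu-R_1X_0\xi_0 .$$

For the moment treat the number $s^2$ in $R$ as determined by $M$. Then $x$ lies in a subspace of dimension at most $2K+3$ determined by $M$ and $X_0$. Also $h^2\ge2K\|\bar R\|^2$ and $|\bar RX_2\xi|\le|u|$. From (1.8) and (1.9) we get

$$|x|\prec|X_1^*x|=|\xi_1+X_1^*R_1X_1\xi_1|\prec(|\alpha|+h)|\xi_1|,$$

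$$h|\xi_0|\prec|\bar RX_0\xi_0|\le|u|+|\bar RX_1\xi_1|\prec|x|+h|\xi_1| .$$

Moreover $\xi+X_2^*R_1X_2\xi=X_2^*Qx$, so (1.8) gives

$$|\alpha||\xi|\prec h|\xi|+|x| .$$

The three inequalities together yield $(|\alpha|+h)|\xi|\prec(|\alpha|+h)|\xi_1|$. Since $|\alpha|+h>0$, this is (1.7).

A net removes the assumption on $s^2$. The eigenvalues of $M$ and their pairwise midpoints divide the line into $O(p^2)$ intervals. On each interval $Q$ may be taken constant, and every eigenvalue of $R_1/r$ is a monotone function of $s^2$ with values in $[-1,1]$. For any fixed $q$, polynomially many values of $s^2$, determined by $M$, therefore approximate all the matrices $R_1/r$ to within $m^{-q}$. No net is needed when $p<2K$.

The estimates (1.8) and (1.9) hold at all these values together. Since $\|X\|\prec m^{1/2}$, passing to a general value adds to the three inequalities at most $h|\xi|$ times an arbitrarily large negative power of $m$. This is absorbed on the left.

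*The null space.* If $n>p$, append $n-p-1$ independent standard normal rows to $X$. The null vector $v$ of the enlarged matrix is uniformly distributed in the null space of $X$, and both estimates remain valid for the enlarged matrix.

Let $Q$ project onto the orthogonal complement of the image of $H_2^\perp$. Its rank is $5K+1$, it is fixed by the conditioning, and $QX_0P_0v=-QX_1P_1v$. Applying (1.9) to the left side and (1.8) to the right gives (1.7). A union bound covers all vectors of the random basis. □

## 2. Independent elements

We now remove the noise. Suppose the $Y_{ij}$ are independent and $Y_{ij}-c_i$ has a positive, infinitely differentiable density $f_i$ with mean zero and variance one. We assume

$$\int\big(|x|^q+|f_i^{(k)}/f_i|^q\big)f_i\,dx\le A_q\qquad\text{for all }1\le k\le q . \tag{2.1}$$

Standardized logistic densities and finite normal mixtures are examples. The means $c_i$ are arbitrary.

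**THEOREM 2.1.** *For every $\varepsilon>0$ there is $\delta>0$ such that, under (2.1),*

$$d_{TV}\big(\lambda(\Gamma Y),\lambda(\Gamma Y^\circ)\big)\le Cm^{-1/4+\varepsilon}$$

*whenever $N\le m^{1+\delta}$ and $\operatorname{cond}\Gamma\le m^\delta$. The constant depends only on $\varepsilon$ and the $A_q$.*

**PROOF.** Take $t=m^{-\delta}$, with $\delta<1$ so small that $c\delta<\varepsilon/2$ for the constant $c$ of Theorem 1.1. Apply Lemma 2.2 below with $k\delta\ge13$, obtaining densities $g_i$. A matrix of independent elements with these row densities satisfies (1.1), since its moments are bounded and its variances tend to one.

Add the means $c_i$ and normal noise of variance $t$ to that matrix, and call the result $W$. Then $d_{TV}(Y,W)\le CNm\,t^k\le Cm^{-10}$. The same bound holds between $Y^\circ$ and $W^\circ$, because rotating the rows is a Markov kernel. Theorem 1.1 completes the proof. □

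**LEMMA 2.2.** *Let $f$ satisfy (2.1), and let $\phi_t$ be the centered normal density of variance $t\le1$. For every $k$ there is a probability density $g$, with each moment bounded uniformly in $t$, such that*

$$\int(1+x^4)\,|f-g*\phi_t|\,dx\le Ct^k .$$

**PROOF.** Put $\tilde f_s=\sum_{l<k}(-s/2)^lf^{(2l)}/l!$, which has integral one. The heat equation makes the derivative telescope:

$$\frac d{ds}(\tilde f_s*\phi_s)=\frac{(-s/2)^{k-1}}{2(k-1)!}\,f^{(2k)}*\phi_s .$$

So $\tilde f_t$ satisfies the required estimate. Write $\tilde f_t=f(1+h)$. By (2.1), every $L^q(f)$ norm of $h$ is at most $C_qt$. The negative part of $\tilde f_t$ is at most $f|h|^k$, whose integral against $1+x^4$ is at most $Ct^k$. Let $g$ be the normalized positive part. It satisfies $g\le f(1+|h|)$, which bounds its moments. □

The law of $Y^\circ$ depends only on the laws of the $N$ sample variances. We next show that the spectrum is asymptotically insensitive to all but their first two moments.

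**THEOREM 2.3.** *Let $Y$ and $Y'$ satisfy (2.1), with equal fourth central moments in corresponding rows. For every $\varepsilon>0$ there is $\delta>0$ such that, for $N\le m^{1+\delta}$ and $\operatorname{cond}\Gamma\le m^\delta$,*

$$d_{TV}\big(\lambda(\Gamma Y),\lambda(\Gamma Y')\big)\le Cm^{-1/8+\varepsilon}.$$

*In particular, if all the fourth central moments equal $3$, then $\lambda(\Gamma Y)$ is this close to the spectrum of a Wishart matrix with $n$ degrees of freedom and mean $\Gamma\Gamma^*$. The third moments need not agree or vanish.*

**PROOF.** Take $\|\Gamma\|=1$ and $t=m^{-\delta}$. By Theorem 2.1 and Lemma 2.2, it suffices to compare $Ew(Y^\circ)$ for two matrices of independent centered elements with bounded moments, whose variances tend to one and whose second and fourth moments agree to $O(m^{-13})$.

Let $\Theta$ have rows $\theta_i$ and put

$$\psi(S)=Ew\big(\operatorname{diag}(S_i^{1/2})\Theta\big).$$

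Then $Ew(Y^\circ)=E\psi(S)$ with $S_i=|Py_i|^2$. We claim that for $s\le5$

$$\partial_i^s\psi\prec m^{-s/2}\quad\text{if } S_i\ge m/2,\ s\ge1, \tag{2.2}$$

$$\sum_i|\partial_i^s\psi|\prec m^{3/8-s/2}\quad\text{if } S\in[m/2,4m]^N,\ s\ge2. \tag{2.3}$$

In terms of $r_i=S_i^{1/2}$, the operator $\partial_i^s$ is a combination of the operators $r_i^{l-2s}(\partial/\partial r_i)^l$ with $1\le l\le s$. The derivatives in $r_i$ are $\prec1$ by Lemma 1.2(a), which proves (2.2).

To sum their moduli over $i$, apply the same lemma to $T=\sum_i\pm(\gamma_i\theta_i^*)^{\otimes l}$. For $l=1$ we have $|T|\le N^{1/2}$, which is enough for (2.3) because of the factor $r_i^{1-2s}$. For $l\ge2$,

$$|g_T|\le\sum_{i,j}z_{ij}^2\langle\theta_i,V_\omega\theta_j\rangle^2\le\Big(\sum_{i,j}z_{ij}^4\Big)^{1/2}|\Theta V_\omega\Theta^*| .$$

Proposition 1.5 gives $\|\Theta\|\prec1$ and $\Lambda\prec m^{1/2}$. With (1.6) we find $E_\omega g_T\prec m^{3/4}$, and (2.3) follows.

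Now exchange the columns one at a time. Condition on all columns except the $j$th. Let $\bar y_i$ be the mean of the other elements of row $i$, and $S_i^0$ their sum of squares about that mean. With overwhelming probability $S_i^0\in[m/2,2m]$, and $\bar y_i\prec m^{-1/2}$. We have exactly

$$S_i=S_i^0+\frac{m-1}m(Y_{ij}-\bar y_i)^2 .$$

Let $\mu_i$ and $\nu_i$ be the two conditional laws of the last term. Their means differ by $O(m^{-13})$, and their second moments by $O(|\bar y_i|+m^{-13})$.

Interpolate by $\pi_i=\nu_i+\theta(\mu_i-\nu_i)$, differentiate once in $\theta$, and apply Lemma 1.3 on $[0,\infty)$ with $\ell=5$. Under these laws all $S_i\le4m$ with overwhelming probability. By (2.2), the first-order terms and the remainder contribute $\prec m^{-3/2}$. By (2.3), the second-order terms contribute $\prec m^{-1/2}m^{-5/8}$, and those of orders three and four contribute $\prec m^{-9/8}$.

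Summing over the $m$ columns gives a total $\prec m^{-1/8}$. A small enough $\delta$ absorbs the powers of $t$. □

The condition on the kurtosis in the Wishart statement cannot be dropped. Take $p=N$ fixed, $\Gamma$ diagonal with distinct squared entries in $[1,2]$, and a common excess kurtosis $\kappa\ne0$. The relative errors of the eigenvalues, multiplied by $m^{1/2}$, are asymptotically independent normal variables of variance $2+\kappa$ (Waternaux (1978)). If $p$ grows slowly enough, the distance from the Wishart law therefore tends to one, while Theorem 2.1 continues to apply.

We do not know the best exponent in Theorem 2.3. The exponent in Theorem 2.1 cannot be improved.

**PROPOSITION 2.4.** *There is a fixed sequence $A_q$ with the following property. For every $\varepsilon>0$ and all large $m$, there are $Y$ satisfying (2.1) and $\Gamma$, with $N=p\le m$ and $\operatorname{cond}\Gamma\le2$, such that*

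$$d_{TV}\big(\lambda(\Gamma Y),\lambda(\Gamma Y^\circ)\big)\ge m^{-1/4-\varepsilon}.$$

**PROOF.** Give every element the density $\phi_1(1+h)$, where $h$ is smooth with compact support and $|h|\le1/2$. Choose $h$ so that the mean is zero, the variance is one, and the third cumulant $\kappa_3$ is not zero.

For small $\varepsilon$, let $p=2\lfloor m^{1/2-\varepsilon}\rfloor$ and $\sigma_i^2=1+i/p$. For even $i$, let rows $i$ and $i-1$ of $\Gamma Y$ be

$$\sigma_i(y_{i-1}+y_i)/\sqrt2\qquad\text{and}\qquad\sigma_{i-1}(y_{i-1}-y_i)/\sqrt2 .$$

Let $Y'$ be $Y$ with its even rows negated. The rotated matrices of $Y$ and $Y'$ have the same law. So it suffices to bound from below the distance $d$ between the laws of $\lambda(\Gamma Y)$ and $\lambda(\Gamma Y')$.

Write the sample covariance matrix as $\Sigma+m^{-1/2}\xi$, with $\Sigma=\operatorname{diag}(\sigma_i^2)$, and let $l_i$ be its eigenvalues in increasing order. With overwhelming probability $\max|\xi_{jk}|\le m^{\varepsilon/2}$. On the circle $|z-\sigma_i^2|=1/(2p)$ we have $\sum_j|z-\sigma_j^2|^{-1}\le Cp\log p$. Expanding the logarithm of the characteristic polynomial on this circle gives the geometrically convergent series

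$$l_i-\sigma_i^2=\sum_{r\ge1}\frac1{2\pi\mathrm i\,r}\oint\operatorname{tr}\big[(z-\Sigma)^{-1}m^{-1/2}\xi\big]^r\,dz .$$

Hence, with overwhelming probability,

$$x_i:=m^{1/2}(l_i-\sigma_i^2)=\xi_{ii}+q_i(\xi)+O(m^{-2}).$$

Here $q_i$ is a polynomial of bounded degree whose coefficients have moduli summing to $O(m^{-\varepsilon}\log^2m)$.

Up to $O(m^{-1/2})$ in every $L^q$, the $\xi_{jk}$ are normalized sums over the columns of independent centered products. The covariances of these sums are the same for $Y$ and $Y'$, and their higher cumulants are $O(m^{-1/2})$. The two expectations of any monomial in $\xi$ of bounded degree thus differ by $O(m^{-1/2})$.

For $\xi_{ii}^3$ we use Fisher's (1930) formula. For $m$ observations with unit variance and cumulants $k_r$, the third cumulant of the sample variance is

$$\frac{k_6}{m^2}+\frac{12k_4}{m(m-1)}+\frac{4(m-2)k_3^2}{m(m-1)^2}+\frac8{(m-1)^2}.$$

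For even $i$, the standardized row $i$ has $k_3=\kappa_3/\sqrt2$ under $Y$ and $k_3=0$ under $Y'$, while its even cumulants agree.

Let $\Psi$ be the sum over even $i$ of the cube of $x_i$, after $x_i$ is clipped to $[-m^\varepsilon,m^\varepsilon]$. The preceding estimates show that its two expectations differ by

$$\sum_{i\text{ even}}\big(2\sigma_i^6\kappa_3^2+o(1)\big)m^{-1/2}\asymp p\,m^{-1/2}.$$

Singular values are Lipschitz in the Hilbert–Schmidt norm, so $\Psi$ is $Cm^{2\varepsilon}p^{1/2}$-Lipschitz in $Y$. Our density is a bounded perturbation of the normal and hence satisfies a logarithmic Sobolev inequality. By concentration (Ledoux (2001)), under both laws $\Psi$ lies with overwhelming probability in one interval of length $Cm^{3\varepsilon}p^{1/2}$. Therefore

$$p\,m^{-1/2}\le Cm^{3\varepsilon}p^{1/2}d+O(m^{-1}).$$

This gives $d\ge m^{-1/4-4\varepsilon}$ for large $m$, and $\varepsilon$ was arbitrary. □

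## REFERENCES

[1] Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6** 170–176.

[2] Bai, Z. D. and Silverstein, J. W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.* **32** 553–605.

[3] Bourgade, P. (2022). Extreme gaps between eigenvalues of Wigner matrices. *J. Eur. Math. Soc.* **24** 2823–2873.

[4] Bubeck, S. and Ganguly, S. (2018). Entropic CLT and phase transition in high-dimensional Wishart matrices. *Int. Math. Res. Not.* 588–606.

[5] Buja, A. and Eyuboglu, N. (1992). Remarks on parallel analysis. *Multivariate Behav. Res.* **27** 509–540.

[6] Erdős, L., Péché, S., Ramírez, J. A., Schlein, B. and Yau, H.-T. (2010). Bulk universality for Wigner matrices. *Comm. Pure Appl. Math.* **63** 895–925.

[7] Erdős, L., Schlein, B. and Yau, H.-T. (2009). Semicircle law on short scales and delocalization of eigenvectors for Wigner random matrices. *Ann. Probab.* **37** 815–852.

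[8] Fisher, R. A. (1930). Moments and product moments of sampling distributions. *Proc. London Math. Soc.* (2) **30** 199–238.

[9] Gao, J., Han, X., Pan, G. and Yang, Y. (2017). High dimensional correlation matrices: the central limit theorem and its applications. *J. Roy. Statist. Soc. Ser. B* **79** 677–693.

[10] Horn, J. L. (1965). A rationale and test for the number of factors in factor analysis. *Psychometrika* **30** 179–185.

[11] James, A. T. (1964). Distributions of matrix variates and latent roots derived from normal samples. *Ann. Math. Statist.* **35** 475–501.

[12] Kac, M. (1956). Foundations of kinetic theory. *Proc. Third Berkeley Symp. Math. Statist. Prob.* **3** 171–197.

[13] Knowles, A. and Yin, J. (2017). Anisotropic local laws for random matrices. *Probab. Theory Related Fields* **169** 257–352.

[14] Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. Amer. Math. Soc., Providence.

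[15] Lee, J. O. and Schnelli, K. (2016). Tracy–Widom distribution for the largest eigenvalue of real sample covariance matrices with general population. *Ann. Appl. Probab.* **26** 3786–3839.

[16] Ma, R. and Misiakiewicz, T. (2026). The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.

[17] Najim, J. and Yao, J. (2016). Gaussian fluctuations for linear spectral statistics of large random covariance matrices. *Ann. Appl. Probab.* **26** 1837–1887.

[18] Oliveira, R. I. (2009). On the convergence to equilibrium of Kac's random walk on matrices. *Ann. Appl. Probab.* **19** 1200–1231.

[19] Pillai, N. S. and Yin, J. (2014). Universality of covariance matrices. *Ann. Appl. Probab.* **24** 935–1001.

[20] Rousset, M. (2014). A $N$-uniform quantitative Tanaka's theorem for the conservative Kac's $N$-particle system with Maxwell molecules. Preprint.

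[21] Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* **18** no. 82.

[22] Rudelson, M. and Vershynin, R. (2015). Delocalization of eigenvectors of random matrices with independent entries. *Duke Math. J.* **164** 2507–2538.

[23] Tao, T. and Vu, V. (2012). Random covariance matrices: universality of local statistics of eigenvalues. *Ann. Probab.* **40** 1285–1315.

[24] Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

[25] Wachter, K. W. (1978). The strong limits of random matrix spectra for sample matrices of independent elements. *Ann. Probab.* **6** 1–18.

[26] Waternaux, C. M. (1976; cited in Section 2 as 1978). Asymptotic distribution of the sample roots for a nonnormal population. *Biometrika* **63** 639–645.
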